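# Approximate Kernel Hyperparameter Paths without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning a kernel hyperparameter means solving a family of convex programs whose objective and feasible region both vary with the parameter. Giesen, Laue and Wieschollek showed that $O(1/\varepsilon)$ optimal solutions suffice to approximate such a family to within $\varepsilon$ on a compact interval. Their proof rests on strong duality and on the Lipschitz continuity of convex functions. We give a proof that needs neither. It applies the defining inequality of convexity to one weighted average, and then exchanges two parameter values. The hypothesis on the dual objective turns out to be superfluous, and the optimal solutions need not stay bounded.

## 1. Introduction

Training a model with a hyperparameter $t$ often takes the form

$$\min_{x\in\mathbb R^d}\ f_t(x)\qquad\text{s.t.}\quad c_t(x)\le 0, \tag{1}$$

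where $f_t:\mathbb R^d\to\mathbb R$ and the components of $c_t:\mathbb R^d\to\mathbb R^n$ are convex. A typical example is a support vector machine with a Gaussian kernel of bandwidth $t$. To select $t$, one would like a nearly optimal point of the feasible region

$$F_t=\{x\in\mathbb R^d \mid c_t(x)\le 0\}$$

for every $t$ in an interval, while solving (1) only a few times.

**Related work and contributions.** Exact solution paths can have exponentially many pieces (Mairal & Yu, 2012). Approximate paths can be far smaller. Size $O(1/\sqrt\varepsilon)$ is achievable for objectives that are concave in the parameter (Giesen et al., 2012), and Ndiaye et al. (2019) relate the size of approximate regularization paths to the regularity of the loss. Kernel hyperparameters lack this structure. For them, Giesen, Laue and Wieschollek (2014, Theorem 1), cited below as GLW, proved a bound of $O(1/\varepsilon)$.

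GLW first confine the optimal solutions to a ball and take a Lipschitz constant $L'$ for the objectives on it. They then obtain dual optimal solutions from Slater's theorem and estimate how fast the duality gap grows. We know of no other proof in this generality.

Our proof uses no dual solution, no ball containing the optimal solutions, and no constant $L'$. It relies on two familiar devices.

The first is to turn a one-sided estimate on optimal values into a two-sided one by exchanging the two problems. Reem et al. (2020, Theorem 3.1) do this for a fixed Lipschitz objective and a moving feasible set. Pan et al. (2026, Lemmas 3 and 4) use Lipschitz continuity of the optimal value to analyze a grid of stored solutions, for a moving objective and a fixed compact feasible set.

The second is to average a point with an interior point, as in the error bound of Robinson (1975). A similar regrouping of convex combinations shows that convex functions are locally Lipschitz (Roberts & Varberg, 1974).

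Our contribution is to combine the two devices, so that the theorem follows from the single inequality (4) below, read in both directions.

## 2. Convexity and approximate solution paths

Let $I=[t_{\min},t_{\max}]$ have length $T>0$. We write $x_t^*$ for an optimal solution of (1) and $v(t)=f_t(x_t^*)$ for the optimal value. The dual objective
$$\hat\varphi_t(\alpha)=\inf_x\,\big(f_t(x)+\alpha^Tc_t(x)\big)$$
appears in the statement of the theorem but not in its proof.

**Approximate solution path.** A map $x:I\to\mathbb R^d$ is an *$\varepsilon$-approximate solution path* if
$$x(\tau)\in F_\tau\quad\text{and}\quad f_\tau(x(\tau))\le v(\tau)+\varepsilon\qquad\text{for all }\tau\in I.$$
It has *complexity* $k$ if it can be computed from optimal primal-dual pairs at $k$ parameter values in $[t_{\min},t_{\max})$. We use only the primal half of each pair.

**Assumptions.** As in GLW, $f_t(x)$ and $c_t(x)$ are Lipschitz in $t$ at every feasible point $x\in\bigcup_{s\in I}F_s$. On two points we read their hypotheses as their own proof does.

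First, the constants are uniform. One $L$ serves in Condition 4 below, and one $M>0$ serves as Lipschitz constant for the objective. We need $M$ only at the optimal solutions:

$$f_\tau(x_t^*)\le v(t)+M|\tau-t|\qquad\text{for all }t,\tau\in I. \tag{2}$$

Second, a nonempty interior means Slater's condition, that is, $c_t(x)<0$ for some $x$. The purely topological reading is discussed after the proof.

**Theorem 1 (GLW).** *Suppose that Problem (1) has the following properties for every $t\in I$.*

1. *$F_t$ has a nonempty interior, in the sense above.*
2. *An optimal solution $x_t^*$ exists.*
3. *For each $\alpha\ge0$, the value $\hat\varphi_t(\alpha)$ is Lipschitz in $t$.*
4. *There is a map $\tilde x_t:I\to\mathbb R^d$ with $\tilde x_t(\tau)\in F_\tau$ and $\|\tilde x_t(\tau)-x_t^*\|_2\le L|\tau-t|$ for all $\tau\in I$, where $L>0$ is a constant.*

*Then for every $\varepsilon>0$ there is an $\varepsilon$-approximate solution path on $I$ of complexity $O(1/\varepsilon)$. The implied constant depends only on the problem and on $I$.*

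*Proof.* We first find $\rho>0$, $B\in\mathbb R$ and points $z_\tau\in F_\tau$ such that

$$f_\tau(z_\tau+u)\le B\qquad\text{for all }\tau\in I\text{ and }\|u\|_2\le\rho. \tag{3}$$

For $s\in I$, shrink a full-dimensional simplex towards a Slater point until $c_s<0$ at its vertices. These strict inequalities persist for $\tau$ near $s$, so the simplex lies in $F_\tau$ for such $\tau$. Since $I$ is compact, there is a finite list of these simplices such that every $F_\tau$ contains one. At their finitely many vertices, $f_\tau$ has an upper bound $B$ independent of $\tau$. By convexity the same bound holds on the simplices. Inscribing balls of a common radius $\rho$ gives (3).

Adding one constant to all the objectives changes nothing, so we may assume $B=-M\rho/L$. In particular $v(\tau)\le f_\tau(z_\tau)<0$.

For $t,\tau\in I$, put

$$h=\frac{L|\tau-t|}{\rho},\qquad \bar x_t(\tau)=\frac{\tilde x_t(\tau)+h\,z_\tau}{1+h}.$$

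This is a convex combination of two points of $F_\tau$, so it lies in $F_\tau$. By Condition 4, $\tilde x_t(\tau)=x_t^*+hu$ for some $\|u\|_2\le\rho$. Hence $\bar x_t(\tau)$ is also the combination of $x_t^*$ and $z_\tau+u$ with the same weights. Convexity, (2) and (3) give

$$(1+h)\,f_\tau(\bar x_t(\tau))\ \le\ v(t)+M|\tau-t|+hB\ =\ v(t). \tag{4}$$

Exchanging $t$ and $\tau$ leaves $h$ unchanged. Since $\bar x_\tau(t)\in F_t$, we get

$$(1+h)\,v(t)\ \le\ (1+h)\,f_t(\bar x_\tau(t))\ \le\ v(\tau). \tag{5}$$

Taking $t=t_{\min}$ in (5) shows that $|v(\tau)|\le V:=(1+LT/\rho)\,|v(t_{\min})|$ for all $\tau$. Now chain (4) and (5), using $(1+h)^{-2}\ge1-2h$ and $v(\tau)<0$:

$$f_\tau(\bar x_t(\tau))\ \le\ \frac{v(\tau)}{(1+h)^2}\ \le\ v(\tau)+2hV.$$

Divide $I$ into $k=\lceil LTV/(\rho\varepsilon)\rceil$ equal intervals, and follow $\bar x_t$ on the interval with midpoint $t$. There $2h\le LT/(k\rho)$, so the error is at most $\varepsilon$. $\square$

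Condition 3 was not used. Besides the $k$ optimal solutions and their maps $\tilde x_t$, the path involves only the finitely many points $z_\tau$, which do not depend on $\varepsilon$. Nothing in the rest of the paper is needed for Theorem 1.

**The original constant.** Suppose that we grant the constant $L'$ used by GLW, so that
$$f_\tau(\tilde x_t(\tau))\le f_\tau(x_t^*)+L'\|\tilde x_t(\tau)-x_t^*\|_2\qquad\text{for all }t,\tau\in I.$$
Then even the averaging can be skipped. With $\delta=(M+LL')|\tau-t|$, the whole argument is

$$f_\tau(\tilde x_t(\tau))\ \le\ v(t)+\delta\ \le\ f_t(\tilde x_\tau(t))+\delta\ \le\ v(\tau)+2\delta. \tag{6}$$

The midpoint grid now gives complexity $\lceil(M+LL')T/\varepsilon\rceil$, without Conditions 1 and 3. So wherever the original argument applies, we recover its explicit bound $(2M+LL')T/\varepsilon$, up to rounding, with the original maps $\tilde x_t$.

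We did not take (6) as the proof because GLW derive $L'$ from boundedness of the optimal solutions, which does not follow from the hypotheses. For example, on $I=[0,1]$ let
$$f_t(x)=\max\{0,\,t-t^2x\},\qquad c_t(x)=\max\{-x,-1\}.$$
All hypotheses hold, with $M=1$, $\hat\varphi_t(\alpha)=-\alpha$ and $\tilde x_t\equiv x_t^*$. Yet $x_t^*\ge1/t$ for every $t>0$. Our proof covers such problems as well.

**The role of Condition 1.** This condition served only to obtain (3). It can be dropped altogether if $\sup_{t\in I}f_t(x)<\infty$ for each $x\in\mathbb R^d$, for instance if $f_t(x)$ is continuous in $t$ at infeasible points too. In that case take $z_\tau=\tilde x_{t_{\min}}(\tau)$ and $\rho=1$, at the cost of one more optimal solution. By Condition 4 all the balls in (3) lie in one simplex, and its vertices supply $B$.

What remains is the case where $F_t$ merely has a topological interior point, $f_t(x)$ is unbounded in $t$ at some infeasible point, and no $L'$ exists. We make no claim there, and the paths constructed by GLW can then violate the bound, as the following example shows.

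Let $I=[0,1]$. For $t>0$ put $s_t=\sin(t^{-2})$ and

$$r_t(a)=t^3\min\Big\{\frac{2+a}{2+s_t},\frac{2-a}{2-s_t}\Big\},\qquad f_t(a,b)=\max\{0,\,t-b/t^2\}.$$

Let $s_0$, $r_0$ and $f_0$ be zero, and take the single constraint

$$c_t(a,b)=\max\{0,\ |a|-2,\ -b,\ b-1,\ t(b-r_t(a))\}.$$

Then $F_0=[-2,2]\times[0,1]$, and for $t>0$ the region $F_t\subset F_0$ is a triangle with apex $(s_t,t^3)$. Differentiating shows that $f_t$, $r_t$ and $c_t$ are Lipschitz in $t$, uniformly on $F_0$. Both $f_t$ and $c_t$ are nonnegative and vanish at $x_t^*=(s_t,t^3)$, so $\hat\varphi_t\equiv0$. Condition 4 holds with $\tilde x_t(\tau)=(s_t,r_\tau(s_t))$.

If $s_\tau=\pm1$, then every point of $F_\tau$ with $as_\tau\le0$ has $b\le\frac23\tau^3$, and hence error at least $\tau/3$. So the first coordinate of any $\varepsilon$-approximate path changes sign $\Omega(\varepsilon^{-2})$ times on $(3\varepsilon,1]$. That coordinate is constant along each $\tilde x_t$, so a concatenation of these maps needs $\Omega(\varepsilon^{-2})$ pieces.

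**Lower bound.** GLW point out that a construction of Giesen et al. (2010) gives a matching bound of $\Omega(1/\varepsilon)$. That result is separate from Theorem 1, and we do not reprove it.

## 3. Approximate path tracking algorithm

The proof describes a procedure that needs only a primal solver.

1. Divide $I$ into $k$ equal intervals, with $k$ as in the proof.
2. Solve (1) at each midpoint. These problems are independent of one another.
3. Given $\tau$, return $\bar x_t(\tau)$ for a nearest midpoint $t$. If $L'$ is available, one may instead return $\tilde x_t(\tau)$, with $k$ taken from (6).

Duality remains useful for choosing steps adaptively, as GLW do. Suppose that $\alpha_t^*\ge0$ satisfies $\hat\varphi_t(\alpha_t^*)=v(t)$, and that Condition 3 holds with constant $M$. Inequality (4) implies $f_\tau(\bar x_t(\tau))\le v(t)+hV$, and therefore

$$f_\tau(\bar x_t(\tau))-\hat\varphi_\tau(\alpha_t^*)\le(M+LV/\rho)\,|\tau-t|.$$

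A tracker that follows $\bar x_t$ until this gap reaches $\varepsilon$ thus also makes $O(1/\varepsilon)$ updates.

## 4. Application: Kernelized SVM

Let $I\subset(0,\infty)$, and let $K_t=\big(\exp(-t\|p_i-p_j\|_2^2)\big)$ for $N$ data points $p_i$ of diameter $D>0$. Each entry is $D^2$-Lipschitz in $t$. Hence $K_t$ is Lipschitz with constant $\kappa=ND^2$ in both the $\ell_2$ and the $\ell_\infty$ operator norm.

For labels $y\in\{\pm1\}^N$ and a weight $\gamma>0$, the support vector machine is

$$\min_{w,b,\xi}\ \tfrac12w^TK_tw+\gamma\|\xi\|_1\qquad\text{s.t.}\quad y\odot(K_tw+b)\ge1-\xi,\quad\xi\ge0,$$

where $\odot$ is the entrywise product. Its standard solution has $|w_i|\le\gamma$ for all $i$ (GLW, Sections 4 and 6.1), so $\|w_t^*\|_2\le W:=\gamma\sqrt N$. Thus (2) holds with $M=\kappa W^2/2$.

The fixed bias update of GLW keeps $w_t^*$ and $b_t^*$, and resets $\xi$ to $\max\{0,\,1-y\odot(K_\tau w_t^*+b_t^*)\}$. It satisfies Condition 4 with $L=\kappa W$. Only $\xi$ moves, so we may take $L'=W$. By (6), the path complexity is at most $\lceil 3\gamma^2N^2D^2T/(2\varepsilon)\rceil$.

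## 5. Application: Robust Kernel Regression

For outputs $y\in\mathbb R^N$ and $\lambda>0$, GLW apply their theorem to the program

$$\min_u\ y^Tu\qquad\text{s.t.}\quad\|u\|_\infty\le1,\quad\|K_tu\|_\infty\le\lambda.$$

The objective does not depend on $t$, the feasible region is compact, and $u=0$ is a Slater point. Since $\|K_\tau u_t^*\|_\infty\le\lambda+\kappa|\tau-t|$, the rescaled point
$$\tilde u_t(\tau)=\frac{u_t^*}{1+\kappa|\tau-t|/\lambda}$$
satisfies Condition 4 with $L=\kappa\sqrt N/\lambda$. The $O(1/\varepsilon)$ bound follows without examining a dual objective.

## 6. Conclusions

The $O(1/\varepsilon)$ bound for kernel hyperparameter paths has a purely primal explanation. An optimal solution can be carried to a nearby parameter value at small cost. The same holds in the opposite direction, so the optimal value cannot have dropped by much, and the carried solution is nearly optimal. Duality helps to certify a path during a computation, but it is not needed to bound the complexity.

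## References

Giesen, J., Jaggi, M., and Laue, S. Approximating parameterized convex optimization problems. In *European Symposium on Algorithms (ESA)*, pp. 524–535, 2010.

Giesen, J., Müller, J. K., Laue, S., and Swiercy, S. Approximating concavely parameterized optimization problems. In *Advances in Neural Information Processing Systems (NIPS)*, 2012.

Giesen, J., Laue, S., and Wieschollek, P. Robust and efficient kernel hyperparameter paths with guarantees. In *International Conference on Machine Learning (ICML)*, PMLR 32(2):1296–1304, 2014.

Mairal, J. and Yu, B. Complexity analysis of the Lasso regularization path. In *International Conference on Machine Learning (ICML)*, 2012.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. Safe grid search with optimal complexity. In *International Conference on Machine Learning (ICML)*, 2019.

Pan, S., Castellano, A., Shen, Z., and Mallada, E. Memory–computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

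Reem, D., Reich, S., and De Pierro, A. Stability of the optimal values under small perturbations of the constraint set. arXiv:1902.02363, version of March 2020.

Roberts, A. W. and Varberg, D. E. Another proof that convex functions are locally Lipschitz. *American Mathematical Monthly*, 81:1014–1016, 1974.

Robinson, S. M. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13(2):271–273, 1975.
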